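# Penalized Maximum Likelihood Estimation for Gaussian hidden Markov Models with Coinciding States

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the penalized maximum likelihood estimator (MLE) of a stationary Gaussian hidden Markov model in which several states have equal or nearly equal means and covariances. The number of states is known and the true transition probabilities are positive. We use a rank condition which, for almost every transition matrix, excludes only the case that all states coincide. If it holds, the means and covariances are estimated at rate $n^{-1/2}$, locally uniformly and without any separation. If it fails, no estimator has a locally uniform rate better than $n^{-1/4}$. Under the condition we also find the limit law. When states coincide exactly, this law is not normal. The estimated transition matrix then accumulates at every point of its equivalence class, and it contains exact zeros with a probability that stays bounded away from zero.

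**Keywords:** Gaussian hidden Markov models, penalized maximum likelihood, aggregated Markov models, singular Fisher information, quotient topology

## 1. Introduction

In a hidden Markov model (HMM), the distribution of each observation is selected by an unobserved Markov chain with $K$ states and transition probability matrix (t.p.m.) $\Phi$. In a Gaussian HMM the $K$ state-dependent distributions are normal. They need not be different. An ion channel, for instance, typically has several states that share one conductance level and differ only in their kinetics, see Kienker [15]. We call such states *tied*.

Likelihood theory covers ties at the level of consistency. Leroux [16] allows them and proves convergence in a quotient topology, because many t.p.m.s then give the same law. The asymptotic normality theorem of Bickel et al. [5] needs a nonsingular Fisher information, which ties rule out.

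The same gap appears in Alexandrovich [2], the starting point of this paper. He treats the unbounded Gaussian likelihood by penalization, and states consistency in the quotient topology and asymptotic normality. His estimator first recovers the state-dependent parameters from the marginal mixture. Both this step and the normal limit need distinct states.

Near a tie, the marginal mixture suggests that estimation is very hard. If $K$ components of a normal location mixture cluster around $r$ points, the local minimax rate for i.i.d. data is $n^{-1/(4(K-r)+2)}$, see Heinrich and Kahn [13]. Slow rates also occur in two-state HMMs whose states approach each other, see Abraham et al. [1].

We show that an HMM typically behaves differently as soon as $r\ge2$. Suppose that $K$ is known and $\Phi$ is positive, and let $\delta$ be the smallest distance between two state-dependent parameters. Under a rank condition, called minimality below, we prove the following in every dimension.

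1. The penalized MLE estimates all means and covariances at rate $n^{-1/2}$, however small $\delta$ is. No estimator does this locally uniformly if the condition fails.
2. It estimates $\Phi$ at the optimal rate $\min\{1,1/(\delta\sqrt n)\}$. Wilks' theorem holds whenever $\delta\sqrt n\to\infty$.
3. At a tie, and at distance of order $n^{-1/2}$ from one, its limit law is obtained by approximating a tuple of Gaussian random matrices by simultaneously diagonalizable ones. The eigenvalues give the limit of the state-dependent parameters. The eigenvectors give a random limit for the t.p.m.
4. At a tie, the estimated t.p.m. almost surely accumulates at every point of the equivalence class, so convergence in the quotient topology cannot be strengthened. With non-vanishing probability it declares some transition impossible, although all transitions are possible.

The main idea is to replace the parameters of a group of tied states by matrices, which need not commute. This embeds the singular model in a larger family of signed densities. That family is smooth and has a nonsingular information matrix.

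The rank condition and the description of the equivalence class go back to Gilbert [10], see also [14, 15]. Weiss and Nadler [19] study identifiability and moment estimators when exactly two states are tied. Pham et al. [17] give rates for emission centres in exactly specified and over-specified HMMs. Random limits of unidentified parameters are familiar from the theory of weak identification, see Andrews and Cheng [3], and projections on tangent cones from Chernoff [6] and Drton [9]. To my knowledge, these works contain neither the characterization of the uniform root-$n$ rate nor the limit law of the MLE at a tie.

## 2. The model and main results

Throughout, $K\ge2$ and $d\ge1$ are fixed. We write normal densities on $\mathbb R^d$ in their natural parametrization, $\varphi(y,\eta)\propto e^{\eta\cdot T(y)}$. The map $\eta\mapsto(\mu,\Sigma)$ is a diffeomorphism, so the rates below carry over to means and covariances.

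| Symbol | Meaning |
|---|---|
| $T(y)=(y_i,\ y_iy_j)_{i\le j}\in\mathbb R^p$ | sufficient statistic, $p=d(d+3)/2$ |
| $\mathbf 1$ | column vector of ones |
| $\operatorname{diag}(h)$, $h\in(\mathbb R^p)^K$ | the $p$-tuple of matrices $\operatorname{diag}(h_{1,s},\dots,h_{K,s})$, $s\le p$ |
| $\delta(\theta)=\min_{k\ne l}\lvert\eta_k-\eta_l\rvert$ | separation of the states |
| $f=K(K-1)+Kp$ | number of free parameters |

Table 1: **Notations**

Inequalities between matrices are entrywise, except for the semidefinite order $\succeq$. A tuple of matrices is multiplied by a matrix componentwise. Constants $c,C>0$ may change from line to line.

**Definition 1.** Let $\Theta$ be the set of all $\theta=(\pi,\Phi,\eta)$, where $\Phi$ is a t.p.m., $\pi$ is a stationary distribution of $\Phi$, and $\eta=(\eta_1,\dots,\eta_K)$. We omit $\pi$ when it is unique. With $D(y)$ the diagonal matrix of the $\varphi(y,\eta_k)$, the density of $Y_1^n$ under $\mathbb P_\theta$ is
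$$L_n(\theta)=\pi\prod_{t=1}^n\big(\Phi D(Y_t)\big)\mathbf 1 .$$
The *penalized MLE* $\hat\theta_n$ is a measurable maximizer over $\Theta$ of
$$\log L_n(\theta)-\frac1n\sum_{k=1}^K\operatorname{tr}\Sigma_k^{-1}. \tag{1}$$
It is defined arbitrarily if no maximizer exists.

The penalty is the example given in [2]. We maximize in a single stage. We use the stationary initial distribution, so that parameters with the same law have the same likelihood.

**Definition 2.** The *groups* of $\theta$ are the classes of states with equal $\eta_k$. Let $m_1,\dots,m_r$ be their sizes and $P_1,\dots,P_r$ the corresponding coordinate projections, and put $\kappa=\sum_am_a(m_a-1)$. A *word* is a matrix
$$W=P_{a_0}\Phi P_{a_1}\cdots\Phi P_{a_l},\qquad l\ge0 .$$
The parameter $\theta$ is *minimal* if $\Phi>0$, the columns $W\mathbf 1$ span $\mathbb R^K$, and the rows $\pi W$ span $\mathbb R^K$.

The number $\pi W\mathbf 1$ is the probability that the chain visits the groups $a_0,\dots,a_l$ in succession.

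**Proposition 3.** *The minimal parameters form an open set. It contains every $\theta$ with $\Phi>0$ and no ties. For Lebesgue almost every $\Phi$, it contains every $(\Phi,\eta)$ for which $\eta_1,\dots,\eta_K$ are not all equal.*

For a permutation $\sigma$, let $\Phi^\sigma$ be the relabelled t.p.m.

**Theorem 4** (Rates without separation). *For every compact set $\mathcal C$ of minimal parameters,*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{\theta\in\mathcal C}\mathbb P_\theta\Big(\min_\sigma\Big\{\max_k|\hat\eta_{n,\sigma(k)}-\eta_k|+\delta(\theta)\,|\hat\Phi_n^\sigma-\Phi|\Big\}>\frac M{\sqrt n}\Big)=0 .$$

**Theorem 5** (Lower bounds). *Let $\Phi_0>0$ and let $\mathcal N$ be a neighbourhood of $\theta_0=(\Phi_0,\eta_0)$. There is $c>0$ such that the following hold for all large $n$ and every estimator $(\tilde\Phi,\tilde\eta)$.*

*(a) If $\theta_0$ is not minimal, then*
$$\sup_{\theta\in\mathcal N}\mathbb P_\theta\Big(\min_\sigma\max_k|\tilde\eta_{\sigma(k)}-\eta_k|\ge cn^{-1/4}\Big)\ge\frac14 .$$

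*(b) If $\theta_0$ is minimal and has a tie, and $0<\delta_n\to0$, then*
$$\sup_{\theta\in\mathcal N,\ \delta(\theta)=\delta_n}\mathbb P_\theta\Big(\min_\sigma|\tilde\Phi^\sigma-\Phi|\ge c\min\Big\{1,\frac1{\delta_n\sqrt n}\Big\}\Big)\ge\frac14 .$$

To describe the limit law, fix $\theta_0$ with $\Phi_0>0$. From now on, groups and $\kappa$ refer to $\theta_0$. Let $\mathcal B$ be the space of matrices that are block diagonal with respect to the groups. Put
$$\mathcal G=\{g\in\mathcal B:\ g\text{ invertible},\ g\mathbf 1=\mathbf 1\},\qquad \mathfrak g=\{X\in\mathcal B:\ X\mathbf 1=0\},$$
$$\mathcal G_0=\{g\in\mathcal G:\ g^{-1}\Phi_0g\ge0\},\qquad[\Phi_0]=\{g^{-1}\Phi_0g:\ g\in\mathcal G_0\}.$$
For minimal $\theta_0$, the results of Section 3.1 show that $[\Phi_0]\times\{\eta_0\}$ is, up to relabelling, the set of parameters with the same law as $\theta_0$. It is compact and has dimension $\kappa$.

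Let $\mathcal A$ be a linear complement of $\{X\Phi_0-\Phi_0X:X\in\mathfrak g\}$ in $\{A:A\mathbf 1=0\}$, and let $\mathcal X=\mathcal A\times\mathcal B^p$.

**Definition 6.** Let $\theta'=(\Phi',\eta')$, called the *centre*, be close to $\theta_0$. For small $x=(A,U)\in\mathcal X$ put $\Psi=\Phi'+A$ and $H=\operatorname{diag}(\eta')+U$. The *enlarged model* is
$$F(y,H)=e^{H\cdot T(y)}\Big(\int e^{H\cdot T(z)}dz\Big)^{-1},\qquad\Lambda(x;y_1^n)=\pi(\Psi)\prod_{t=1}^n\big(\Psi F(y_t,H)\big)\mathbf 1 .$$
Here $H\cdot T=\sum_sH_sT_s$, and $\pi(\Psi)$ is the row vector with $\pi(\Psi)\Psi=\pi(\Psi)$ and $\pi(\Psi)\mathbf 1=1$. A parameter $\theta$ has *coordinates* $(g,x)$ if $g\in\mathcal G$ and
$$g\Phi g^{-1}=\Phi'+A,\qquad g\operatorname{diag}(\eta)g^{-1}=\operatorname{diag}(\eta')+U. \tag{2}$$

Since $\operatorname{diag}(\eta_0)$ commutes with $\mathcal B$, we have $|e^{H\cdot T(y)}|\le Ce^{-c|y|^2}$ for small complex $x$. Thus $\Lambda$ is holomorphic in $x$, and its integrals may be differentiated under the integral sign. It may take negative values. If (2) holds, then $F(y,H)=gD(y)g^{-1}$, and therefore
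$$L_n(\theta)=\Lambda(x;Y_1^n). \tag{3}$$

With centre $\theta_0$, let $J=\lim n^{-1}\operatorname{Cov}_{\theta_0}\big(\nabla\log\Lambda(0;Y_1^n)\big)$. We show that $J$ exists and is positive definite when $\theta_0$ is minimal. We give $\mathcal X$ the inner product $\langle x,x'\rangle=x^{\mathsf T}Jx'$, with norm $\|\cdot\|$, and let $Z\sim N(0,J^{-1})$. For a true parameter $\theta_n$, put $LR_n=2\log\big(L_n(\hat\theta_n)/L_n(\theta_n)\big)$.

**Theorem 7** (Likelihood ratio). *Let $\theta_n\to\theta_0$, where $\theta_0$ is minimal.*

*(a) For every $u>0$, $\ \limsup_n\mathbb P_{\theta_n}(LR_n>u)\le\mathbb P(\chi^2_{f+(p-1)\kappa}>u)$.*

*(b) If $\delta(\theta_n)\sqrt n\to\infty$, then $LR_n\xrightarrow{d}\chi^2_f$.*

Part (a) gives a calibration of likelihood ratio confidence regions that remains valid at and near the tie.

For $t>0$ let $\mathcal K_t=\{(g,A)\in\mathcal G\times\mathcal A:\ g^{-1}(\Phi_0+tA)g\ge0\}$. Let $\mathcal K$ consist of the points of $\mathcal G\times\mathcal A$ whose distance from $\mathcal K_t$ tends to zero as $t\downarrow0$. This set is closed, and
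$$\mathcal G_0\times\{0\}\subset\mathcal K\subset\mathcal G_0\times\mathcal A .$$
It contains $\{g\}\times\mathcal A$ whenever $g^{-1}\Phi_0g>0$. In particular, $\mathcal K=\mathcal G_0\times\mathcal A$ if such $g$ are dense in $\mathcal G_0$. Finally, define
$$\Gamma(g,A,h)=\big(A,\ g\operatorname{diag}(h)g^{-1}\big),\qquad\mathcal T=\Gamma\big(\mathcal K\times(\mathbb R^p)^K\big).$$

In the next two theorems the states of $\hat\theta_n$ are matched to the groups of $\theta_0$. All statements are up to relabelling within groups.

**Theorem 8** (Limit law). *Let $\theta_0$ be minimal, let $b\in(\mathbb R^p)^K$, and let the true parameter be $\theta_n=(\Phi_0,\eta_0+b/\sqrt n)$. Put $Z_b=Z+(0,\operatorname{diag}(b))$. Almost surely $\|Z_b-\Gamma(g,A,h)\|$ has a unique minimizer $(g^*,A^*,h^*)$ in $\mathcal K\times(\mathbb R^p)^K$, and*
$$\big(\hat\Phi_n,\ \sqrt n(\hat\eta_n-\eta_0),\ LR_n\big)\xrightarrow{d}\big((g^*)^{-1}\Phi_0g^*,\ h^*,\ \|Z\|^2-\operatorname{dist}(Z_b,\mathcal T)^2\big).$$

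**Theorem 9** (Exact ties). *Let the true parameter $\theta_0$ be minimal and have a tie.*

*(a) The limit law of $\hat\Phi_n$ has support $[\Phi_0]$. Almost surely, the set of accumulation points of $(\hat\Phi_n)$ is $[\Phi_0]$.*

*(b) $\liminf_n\mathbb P_{\theta_0}(\hat\Phi_n\text{ has an entry equal to }0)>0$.*

*(c) The vector $h^*$ is not normal under any labelling, and the limit law of $LR_n$ is not $\chi^2_k$ for any $k$.*

## 3. Proofs

### 3.1. Preliminary algebraic results

*Proof of Proposition 3.* Near a given parameter the groups can only split, so each old word is a sum of new words. Openness follows from the continuity of determinants. Without ties, the vectors $P_k\mathbf 1$ and $\pi P_k$ are nonzero multiples of the unit vectors.

Now fix a partition into at least two groups. Consider a cyclic permutation matrix that runs through the first group consecutively. The groups visited in $K$ successive steps determine the position on the cycle. So there are $K$ words for which both the columns $W\mathbf 1$ and the rows $\pi W$ form a basis.

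For irreducible $\Phi$, the vector $\pi$ is proportional to the vector of principal minors of order $K-1$ of $I-\Phi$. With this vector in place of $\pi$, the two determinants formed from our words are polynomials in $\Phi$. They do not vanish identically on the t.p.m.s, so they vanish only on a null set. There are finitely many partitions. □

In the rest of this subsection $\theta_0$ is minimal. A row $\pi_0W$ is supported on the last group of the word, and a column $W\mathbf 1$ on the first. We can therefore fix invertible matrices $R,Q\in\mathcal B$ such that $R$ has rows of the form $\pi_0W$ and $Q$ has columns of the form $W\mathbf 1$. Every entry of
$$RQ,\qquad R\Phi_0Q,\qquad R\mathbf 1 \tag{4}$$
either vanishes because $P_aP_{a'}=0$ for $a\ne a'$, or equals $\pi_0W\mathbf 1$ for some word $W$.

**Lemma 10.** *The set $\mathcal G_0$ is compact. The map $X\mapsto X\Phi_0-\Phi_0X$ is injective on $\mathfrak g$, so $\dim\mathcal X=f+(p-1)\kappa$. If $\Psi_n,\Phi_n\to\Phi_0$ have row sums one, then there are $g_n\to I$ in $\mathcal G$ with $g_n\Psi_ng_n^{-1}-\Phi_n\in\mathcal A$ for large $n$.*

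*Proof.* For $g\in\mathcal G_0$, the t.p.m. $g^{-1}\Phi_0g$ has the simple eigenvalue $1$, so $\pi_0g$ is its stationary distribution. The entries of $Rg$ and $g^{-1}Q$ are probabilities for this chain. Hence $g$ and $g^{-1}$ are bounded, and compactness follows.

If $X\in\mathfrak g$ commutes with $\Phi_0$, then $XW\mathbf 1=WX\mathbf 1=0$ for all words, so $X=0$. Thus $\dim\mathcal A=K(K-1)-\kappa$, while $\dim\mathcal B=K+\kappa$.

The last claim follows from the implicit function theorem, because $X\mapsto X\Phi_0-\Phi_0X$ is an isomorphism from $\mathfrak g$ onto $\{A:A\mathbf 1=0\}/\mathcal A$. □

**Lemma 11.** *Let $\theta_j\in\Theta$, and start the hidden chain from an arbitrary distribution $\nu_j$. Suppose that, for every $l$, the law of $Y_1^l$ converges vaguely to its law under $\theta_0$. Then along a subsequence, after relabelling, $\eta_j\to\eta_0$ and $\Phi_j\to g^{-1}\Phi_0g$ for some $g\in\mathcal G_0$.*

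*Proof.* Pass to a subsequence along which $\nu_j\to\nu$, $\Phi_j\to\Phi$, and every state-dependent law converges vaguely. Each limit is zero or a possibly singular normal law. Let $P'_a$ project on the states whose limit is the law of group $a$. We use a prime for objects built from $\nu,\Phi,P'_a$ in place of $\pi_0,\Phi_0,P_a$.

Distinct normal laws, including singular ones, are linearly independent, because their characteristic functions are exponentials of distinct polynomials vanishing at zero. Their tensor products are then linearly independent too. Comparing coefficients in the law of $Y_1^l$ gives $\nu W'\mathbf 1=\pi_0W\mathbf 1$ for every word. By (4),
$$R'Q'=RQ,\qquad R'\Phi Q'=R\Phi_0Q,\qquad R'\mathbf 1=R\mathbf 1 .$$
So $Q'$ is invertible. Since $m_a$ of its columns lie in the range of $P_a'$, this projection has rank at least $m_a$. The ranks sum to at most $K$, so after relabelling $P'_a=P_a$ for all $a$. This gives $\eta_j\to\eta_0$. The matrix $g=R^{-1}R'=Q(Q')^{-1}$ belongs to $\mathcal G$ and satisfies $g\Phi g^{-1}=\Phi_0$. □

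**Lemma 12.** *Take the centre $\theta_0$. If the derivative of $\Lambda(\cdot\,;y_1^l)$ at $0$ in the direction $(A,U)\in\mathcal X$ vanishes for all $l$ and all $y_1^l$, then $A=0$ and $U=0$.*

*Proof.* Let $\varphi_a$ be the density of group $a$ and let $t_a=\int T\varphi_a$. The derivative of $F$ in the direction $U$ is
$$\dot F(y)=\sum_a\varphi_a(y)\,P_a\,U\cdot(T(y)-t_a). \tag{5}$$
The functions $\varphi_a$ and $\varphi_a\,(T_s-t_{a,s})$ are linearly independent. Expand the derivative of $\Lambda$ in their tensor products. The terms with one factor of the second kind give $\pi_0W_1U_sW_2\mathbf 1=0$ for all words $W_1,W_2$. Hence $RU_sQ=0$ and $U=0$.

The remaining terms show that every word probability has derivative zero along $\Psi=\Phi_0+uA$ at $u=0$. Build $R,Q\in\mathcal B$ from $\Psi$ with the same words as before. By (4), both
$$Q^{-1}\Psi Q=(RQ)^{-1}R\Psi Q\qquad\text{and}\qquad Q^{-1}\mathbf 1=(RQ)^{-1}R\mathbf 1$$
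have derivative zero. For $X=\dot QQ^{-1}\in\mathcal B$ this means $A=X\Phi_0-\Phi_0X$ and $X\mathbf 1=0$. By the choice of $\mathcal A$, we get $A=0$. □

### 3.2. Localization of the estimator

In this subsection $\theta_n\to\theta_0$, where $\theta_0$ is minimal. The true parameter $\theta_n$ serves as the centre. The following proof uses exponential separation of laws, an idea from Douc et al. [8]. It requires no mixing property of the fitted chain.

**Lemma 13.** *There are $C$ and $\gamma_n\to0$ such that the following hold outside events with summable probabilities. We have $\max_{t\le n}|Y_t|\le\log n$, and the maximum of (1) is attained. After relabelling, $\hat\theta_n$ has coordinates $(\hat g_n,\hat x_n)$ with*
$$\operatorname{dist}(\hat g_n,\mathcal G_0)\le\gamma_n,\qquad|\hat x_n|\le Cn^{-1/4}.$$

*Proof.* Choose continuous functions $\psi_j:(\mathbb R^d)^{l_j}\to[-1,1]$ with $l_j\le j$ and support in $\{\max_t|y_t|\le j\}$. Choose them so that, for each $l$, those with $l_j=l$ are dense in the unit ball of $C_0((\mathbb R^d)^l)$. For a $K$-state HMM $\vartheta$ with t.p.m. $\Phi$ and arbitrary state-dependent densities, put
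$$\Delta_n(\vartheta)=\min_\nu\max\Big\{|\nu\Phi-\nu|,\ \max_{j\le\log n}|\mathbb E_{\nu,\vartheta}\psi_j-\mathbb E_{\theta_n}\psi_j|\Big\},$$
where $\nu$ ranges over initial distributions.

**Step 1.** We show that, for large $n$, every $\theta\in\Theta$ with $\Delta_n(\theta)\le3n^{-1/4}$ has coordinates as in the statement.

Consider any sequence of such parameters. By Lemmas 11 and 10, along a subsequence and after relabelling, they have coordinates $(g,x)$ with $g$ converging to a point of $\mathcal G_0$ and $A\to0$. Also $U\to0$, since $g$ commutes with $\operatorname{diag}(\eta_0)$. So $\operatorname{dist}(g,\mathcal G_0)$ and $x$ can be taken to be $o(1)$ uniformly.

By Lemma 12, there is $j_0$ such that $x\mapsto(\int\psi_j\Lambda(x))_{j\le j_0}$ has an injective derivative at $x=0$ for the centre $\theta_0$. This derivative is continuous in $x$ and in the centre. Using (3), we obtain
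$$|x|\le C\max_{j\le j_0}|\mathbb E_\theta\psi_j-\mathbb E_{\theta_n}\psi_j| .$$
The matrix $g\Phi g^{-1}$ is close to $\Phi_0$, so $I-\Phi$ has a bounded inverse on row vectors with sum zero. The minimizing $\nu$ therefore satisfies $|\nu-\pi|\le C|\nu\Phi-\nu|$. It follows that $|x|\le C\Delta_n(\theta)$.

**Step 2.** Put $N=n-\lfloor\log n\rfloor$ and $\bar\psi_j=N^{-1}\sum_{t\le N}\psi_j(Y_t^{t+l_j-1})$. Let $B_n=\{|y|\le\log n\}$. Let $\Omega_n$ be the event that $Y_1,\dots,Y_n\in B_n$ and
$$|\bar\psi_j-\mathbb E_{\theta_n}\psi_j|\le n^{-1/4}\qquad\text{for all }j\le\log n .$$
Apply Lemma 16 in Appendix B to $\theta_n$. The inequality $|\nu-\pi_n|\le C|\nu\Phi_n-\nu|$ and the Gaussian tail bound show that $\mathbb P_{\theta_n}(\Omega_n^c)$ is summable. Applied to an arbitrary $\vartheta$, the same lemma gives
$$\Delta_n(\vartheta)>2n^{-1/4}\quad\Longrightarrow\quad\mathbb P_\vartheta(\Omega_n)\le e^{-n^{1/4}}. \tag{6}$$

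**Step 3.** Call $\theta$ *competitive* if its value in (1) is at least that of $\theta_n$. For large $n$ this implies $L_n(\theta)\ge L_n(\theta_n)/2$.

On $\Omega_n$ the value at $\theta_n$ is at least $-Cn\log^2n$. If the smallest eigenvalue $v$ of the $\Sigma_k$ is below $n^{-3}$, then the value at $\theta$ is at most
$$\frac{nd}2\log\frac1v-\frac1{nv}\le-\frac{n^2}2 .$$
So competitive parameters satisfy $\Sigma_k\succeq n^{-3}I$.

The normal densities with $\Sigma\succeq n^{-3}I$ have an $n^{-3}$-net of polynomial size in the supremum norm on $B_n$. Indeed, those with $|\mu|+|\Sigma|$ above a suitable power of $n$ are smaller than $n^{-3}$ on $B_n$. The others depend on $(\mu,\Sigma)$ with a polynomial Lipschitz constant.

Replace each state-dependent density of $\theta$ by a nearest element of the net, and mix it with the uniform density on $B_n$, using weight $n^{-2}$ for the latter. Treat $\pi$ and the rows of $\Phi$ likewise, with an $n^{-3}$-net of the simplex and the uniform distribution on the states. This gives an HMM $\bar\theta$ from a deterministic family of size at most $n^C$. For large $n$,
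$$L_n(\theta)\le(1-n^{-2})^{-2n}L_n(\bar\theta)\le2L_n(\bar\theta)\ \text{ on }\Omega_n,\qquad|\Delta_n(\theta)-\Delta_n(\bar\theta)|\le n^{-1/4},$$
where $L_n(\bar\theta)$ is the density of $Y_1^n$ under $\bar\theta$. A change of measure gives
$$\mathbb P_{\theta_n}\big(\Omega_n,\ L_n(\bar\theta)\ge L_n(\theta_n)/4\big)\le4\,\mathbb P_{\bar\theta}(\Omega_n).$$
By (6), on $\Omega_n$ and outside an event of probability $4n^Ce^{-n^{1/4}}$, all competitive parameters have $\Delta_n\le3n^{-1/4}$. Step 1 applies to them. In particular they form a compact set, so the maximum is attained. □

Put $\lambda_n(x)=\log\big(\Lambda(x;Y_1^n)/\Lambda(0;Y_1^n)\big)$. The next result is proved in Appendix A.

**Proposition 14.** *The matrix $J$ exists and is positive definite, and*
$$Z_n:=n^{-1/2}J^{-1}\nabla\lambda_n(0)\xrightarrow{d}Z .$$
*For every $C$, with probability tending to one $\lambda_n$ is smooth on $\{|x|\le Cn^{-1/4}\}$, and*
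$$\sup_{|x|\le Cn^{-1/4}}|n^{-1}\nabla^2\lambda_n(x)+J|\xrightarrow{P}0 .$$
*If $\theta_n=\theta_0$ for all $n$, then $Z_n\xrightarrow{d}Z$ also conditionally on any event of positive probability.*

Since $\lambda_n(\hat x_n)\ge-\log2$, Taylor's formula and Lemma 13 give
$$\hat x_n=(\hat A_n,\hat U_n)=O_P(n^{-1/2}). \tag{7}$$
Moreover,
$$\lambda_n(x/\sqrt n)=\tfrac12\|Z_n\|^2-\tfrac12\|Z_n-x\|^2+o_P(1), \tag{8}$$
where the remainder and its gradient are $o_P(1)$ uniformly on bounded sets. The penalty and its gradient are $O(1/n)$ for $\eta$ near $\eta_0$, so they play no further role.

### 3.3. Proofs of Theorems 4 and 7

*Proof of Theorem 4.* By compactness it suffices to prove tightness along sequences $\theta_n\to\theta_0\in\mathcal C$. The second equation in (2), read entrywise, states that
$$g_{ij}\,(\eta_j-\eta_{n,i})=(Ug)_{ij}\in\mathbb R^p . \tag{9}$$

By Lemma 13, $\hat g_n$ is bounded and $|\det\hat g_n|$ is bounded away from zero. Some term in the permutation expansion of the determinant is therefore bounded away from zero. After relabelling within groups, $|(\hat g_n)_{kk}|\ge c$ for all $k$.

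The diagonal entries of (9), together with (7), now give $\hat\eta_{n,k}-\eta_{n,k}=O_P(n^{-1/2})$. The other entries then give $\delta(\theta_n)(\hat g_n)_{ij}=O_P(n^{-1/2})$ for $i\neq j$. The rows of $\hat g_n$ sum to one, so
$$\delta(\theta_n)\,|\hat g_n-I|=O_P(n^{-1/2}). \tag{10}$$
Finally, $|\hat\Phi_n-\Phi_n|\le C(|\hat g_n-I|+|\hat A_n|)$ by (2). □

*Proof of Theorem 7.* Part (a) follows from (7), (8) and the dimension formula in Lemma 10.

For (b), pass to a subsequence along which the limits
$$e_{ij}=\lim_n\frac{\eta_{n,j}-\eta_{n,i}}{|\eta_{n,j}-\eta_{n,i}|}$$
exist for all $i\ne j$ in a common group. Let $\mathcal L\subset\mathcal X$ be the subspace on which $U_{ij}\in\mathbb Re_{ij}$ for all these pairs. Its dimension is $\dim\mathcal A+\kappa+Kp=f$. By (10), $\hat g_n\to I$ in probability, and (9) shows that $\operatorname{dist}(\sqrt n\hat x_n,\mathcal L)\to0$ in probability.

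Conversely, let $(A,U)\in\mathcal L$, with $U_{ij}=w_{ij}e_{ij}$. Define $g\in\mathcal G$ by its off-diagonal entries, and define a parameter, by
$$g_{ij}=\frac{w_{ij}}{\sqrt n\,|\eta_{n,j}-\eta_{n,i}|},\qquad\eta_k=\eta_{n,k}+\frac{U_{kk}}{\sqrt n},\qquad\Phi=g^{-1}\Big(\Phi_n+\frac A{\sqrt n}\Big)g .$$
Then $g\to I$, so $\Phi>0$ eventually. By (9), the coordinates of this parameter satisfy $\sqrt nx\to(A,U)$.

Compare $\hat\theta_n$ with these parameters, for $(A,U)$ in a countable dense subset of $\mathcal L$. By (8), every weak limit of $(Z_n,\sqrt n\hat x_n)$ consists of $Z$ and its orthogonal projection on $\mathcal L$. Hence $LR_n\xrightarrow{d}\chi_f^2$. □

### 3.4. Proof of Theorem 8

**Step 1: uniqueness.** The set $\mathcal T$ is closed because $\mathcal K$ is closed and $\mathcal G_0$ is compact. Following Asplund [4], consider the finite convex function
$$V(z)=\max_{x\in\mathcal T}\big\{\langle z,x\rangle-\tfrac12\|x\|^2\big\}.$$
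Every point of $\mathcal T$ nearest to $z$ is a subgradient of $V$ at $z$.

Alexandrov's theorem [18, Theorem 13.51] gives, for almost every $z$, a gradient $\Pi(z)$ and a self-adjoint operator $\mathsf H$ such that
$$V(z+v)=V(z)+\langle\Pi(z),v\rangle+\tfrac12\langle\mathsf Hv,v\rangle+o(\|v\|^2),$$
$$\Pi(z+v)=\Pi(z)+\mathsf Hv+o(\|v\|).$$
The second expansion holds along points of differentiability. In particular, the nearest point is almost everywhere unique and equals $\Pi(z)$.

Write $\Pi(z)=(A,U)$. We claim that, for almost every $z$, the matrix $U_1$ has $K$ distinct eigenvalues. Suppose that the exceptional set $\mathcal E$ has positive measure. Choose a density point $z\in\mathcal E$ at which the expansions hold, and write $\Pi(z)=\Gamma(g,A,h)$. Let
$$\mathcal L_g=\{\Gamma(g,0,h'):h'\in(\mathbb R^p)^K\},$$
and let $\mathsf P$ be the orthogonal projection on this subspace.

Since $\Pi(z)+\mathcal L_g\subset\mathcal T$, the residual $z-\Pi(z)$ is orthogonal to $\mathcal L_g$. Taking $x=\Pi(z)+\mathsf Pv$ in the definition of $V(z+v)$ gives
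$$V(z+v)\ge V(z)+\langle\Pi(z),v\rangle+\tfrac12\|\mathsf Pv\|^2 .$$
Thus $\mathsf H\succeq\mathsf P$, and the range of $\mathsf H$ contains $\mathcal L_g$.

Choose $v$ with $\mathsf Hv=\Gamma(g,0,h')$, where the numbers $h'_{k,1}$ are distinct. As $z$ is a density point, there are $v_t\to v$ with $z+tv_t\in\mathcal E$ as $t\downarrow0$. The matrix $U_1$ belonging to $\Pi(z+tv_t)$ is similar to
$$\operatorname{diag}(h_{1,1}+th'_{1,1},\dots,h_{K,1}+th'_{K,1})+o(t).$$
The diagonal entries are at least $ct$ apart. By Gershgorin's theorem the eigenvalues are distinct for small $t$. This contradiction proves the claim.

If $U_1$ has distinct eigenvalues, then the columns of $g$ are its eigenvectors. They are determined up to order and scale, and $g\mathbf 1=\mathbf 1$ fixes the scales. So $\Gamma(g,A,h)$ determines $(g,A,h)$ up to relabelling within groups. Since $Z_b$ has a density, uniqueness follows.

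**Step 2: convergence.** Put $\hat\omega_n=\big(\hat g_n,\sqrt n\hat A_n,\sqrt n(\hat\eta_n-\eta_0)\big)$. Since $\hat g_n$ commutes with $\operatorname{diag}(\eta_0)$,
$$\sqrt n\,\hat x_n=\Gamma(\hat\omega_n)-(0,\operatorname{diag}(b)).$$
By (7), $(Z_n,\hat\omega_n)$ is tight. Let $(Z,\omega)$ be a weak limit along a subsequence.

The distance of a fixed point from $\mathcal K_t$ is a semialgebraic function of $t$, so it has a limit as $t\downarrow0$. Hence a point of $\mathcal G\times\mathcal A$ belongs to $\mathcal K$ as soon as this distance tends to zero along one sequence. We have $(\hat g_n,\sqrt n\hat A_n)\in\mathcal K_{1/\sqrt n}$. By Lemma 13 and Skorokhod's representation, $\omega\in\mathcal K\times(\mathbb R^p)^K$ almost surely.

Conversely, fix $(g,A)\in\mathcal K$ and $h$. There are $(g_n,A_n)\in\mathcal K_{1/\sqrt n}$ tending to $(g,A)$. Then
$$\big(g_n^{-1}(\Phi_0+A_n/\sqrt n)g_n,\ \eta_0+h/\sqrt n\big)\in\Theta .$$
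Comparing this parameter with $\hat\theta_n$ through (8) gives $\|Z_b-\Gamma(\omega)\|\le\|Z_b-\Gamma(g,A,h)\|$ almost surely. Apply this to a countable dense set of $(g,A,h)$. It follows that $\omega$ is the minimizer from Step 1. So, up to relabelling,
$$(Z_n,\hat\omega_n)\xrightarrow{d}\big(Z,(g^*,A^*,h^*)\big). \tag{11}$$
The theorem follows from (2) and (8). □

### 3.5. Proof of Theorem 9

Here $b=0$. Fix $h_0\in(\mathbb R^p)^K$ whose entries have distinct first coordinates. For $g_0\in\mathcal G_0$ put $\omega_0=(g_0,0,h_0)$. Then $\Gamma(\omega_0)$ lies in $\mathcal T$ and determines $\omega_0$ up to relabelling. Compactness of $\mathcal G_0$ gives the following.

(∗) *As $z\to\Gamma(\omega_0)$, all minimizers of $\|z-\Gamma(\cdot)\|$ in $\mathcal K\times(\mathbb R^p)^K$ tend to $\omega_0$, up to relabelling.*

*Part (a).* Since $Z$ has a positive density, (∗) shows that the support of the limit law is $[\Phi_0]$. By Lemma 13 and the Borel–Cantelli lemma, almost surely all accumulation points lie in $[\Phi_0]$.

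Let $O$ be an open set that meets $[\Phi_0]$ and is invariant under relabelling within groups. Suppose that the event $E=\{\hat\Phi_n\notin O\text{ for all }n\ge n_0\}$ has positive probability. By the last part of Proposition 14, the proof of Theorem 8 applies under $\mathbb P(\cdot\mid E)$. It gives $\liminf_n\mathbb P(\hat\Phi_n\in O\mid E)>0$, which contradicts the definition of $E$. Using a countable base of such sets completes the proof.

*Part (b).* Let $i\neq j$ be tied, and let $X=e_i(e_j-e_i)^{\mathsf T}\in\mathfrak g$, where $e_i$ and $e_j$ are unit vectors. The curve $s\mapsto e^{sX}$ lies in $\mathcal G$, passes through $I$ and is unbounded. So $\mathcal G_0$ has a boundary point $g_0$ in $\mathcal G$.

The derivative of $\Gamma$ at $\omega_0$ in the direction $(g_0X',A',h')$, with $X'\in\mathfrak g$, is
$$\Big(A',\ g_0\big(X'\operatorname{diag}(h_0)-\operatorname{diag}(h_0)X'+\operatorname{diag}(h')\big)g_0^{-1}\Big).$$
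If it vanishes, then $A'=0$, $h'=0$ and $X'$ is diagonal, hence zero. So the derivative is injective. On a small convex open neighbourhood $O$ of $\omega_0$ we therefore have
$$\big\langle\Gamma(\omega_1)-\Gamma(\omega),\ \Gamma'(\omega)(\omega_1-\omega)\big\rangle\ge c|\omega_1-\omega|^2,\qquad\omega,\omega_1\in O. \tag{12}$$

Choose $\omega_1=(g_1,0,h_0)\in O$ with $g_1\notin\mathcal G_0$, and put $\gamma=\operatorname{dist}(g_1,\mathcal G_0)>0$. By (∗), we can take $g_1$ so close to $g_0$ that the minimizers lie in $O$ for all $z$ in an open ball $\mathcal U$ around $\Gamma(\omega_1)$. By (11), with suitable labels,
$$\liminf_n\mathbb P(Z_n\in\mathcal U,\ \hat\omega_n\in O)\ge\mathbb P(Z\in\mathcal U)>0 .$$

Work on this event. By Lemma 13 we may assume $|\omega_1-\hat\omega_n|\ge\gamma/2$. By (8), the derivative of (1) along the segment from $\hat\omega_n$ to $\omega_1$, at its starting point, is
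$$\big\langle Z_n-\Gamma(\hat\omega_n),\ \Gamma'(\hat\omega_n)(\omega_1-\hat\omega_n)\big\rangle+o_P(1).$$
If the radius of $\mathcal U$ is small enough, (12) shows that this is at least $c\gamma^2/8+o_P(1)$. If $\hat\Phi_n$ were positive, an initial piece of the segment would correspond to parameters in $\Theta$. A positive derivative would then contradict maximality. This proves (b).

*Part (c).* For $g$ near $I$, the set $\mathcal T$ contains the subspace $(\mathcal A\times\{0\})\oplus\mathcal L_g$. These subspaces span $\mathcal X$. Indeed, their span contains the diagonal tuples. Differentiating along $e^{sX}$ shows that it also contains $(h_j-h_i)e_ie_j^{\mathsf T}$ for all $h$ and all tied $i\ne j$.

Let $Z^\perp$ be the component of $Z$ orthogonal to $\mathcal A\times\{0\}$. It is standard normal in dimension $p(K+\kappa)$. The spanning property gives
$$\operatorname{dist}(Z,\mathcal T)^2\le(1-c)\|Z^\perp\|^2 . \tag{13}$$
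The residual at the minimizer is orthogonal to $\mathcal L_{g^*}$, so
$$\|Z^\perp\|^2\le\|Z-(A^*,0)\|^2=\operatorname{dist}(Z,\mathcal T)^2+\|\Gamma(g^*,0,h^*)\|^2 .$$
Together with $0\in\mathcal T$, this gives $c\|Z^\perp\|\le|h^*|\le C\|Z\|$. Thus $0$ is in the support of $h^*$, while $\mathbb P(|h^*|\le\varepsilon)=o(\varepsilon^{pK})$. No normal law on $\mathbb R^{pK}$ has both properties.

By (13), the limit of $LR_n$ lies between $c\|Z\|^2$ and $\|Z\|^2$. If its law were $\chi_k^2$, the behaviour near zero would force $k=\dim\mathcal X$. But $\mathcal T$ lies in the smooth image of a manifold of dimension $f<\dim\mathcal X$. So the limit is almost surely strictly smaller than $\|Z\|^2$, which has the law $\chi^2_{\dim\mathcal X}$. □

### 3.6. Proof of Theorem 5

Along a smooth path $(\theta^s)_{0\le s\le s_0}$, the total variation distance between the laws of $Y_1^n$ at the two ends is at most $\frac12\int_0^{s_0}I_n(s)^{1/2}ds$. Here $I_n(s)$ is the Fisher information of $Y_1^n$ for $s$. If this distance is at most $1/2$, every test between the ends has an error probability of at least $1/4$. It therefore suffices to find such paths with sufficiently distant ends. We use Lemma 15 of Appendix A, which does not require minimality.

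*Part (a).* Suppose the columns $W\mathbf 1$ do not span $\mathbb R^K$. Their span is invariant under every $P_a$, so it is orthogonal to a unit vector $z$ supported on one group. If instead the rows $\pi_0W$ do not span, choose $z$ orthogonal to them in the same way. In both cases $B=zz^{\mathsf T}\in\mathcal B$ has trace one, and $\pi_0W_1BW_2\mathbf 1=0$ for all words. By (5), for the centre $\theta_0$, the derivative of $\Lambda$ at $0$ in the direction $(0,(B,0,\dots,0))$ vanishes identically.

For $0\le s\le s_0$, with $s_0$ small and fixed, diagonalize
$$M_s=\operatorname{diag}(1,\dots,K)+sB=g_s\operatorname{diag}\big(w_1(s),\dots,w_K(s)\big)g_s^{-1},$$
with $g_s\in\mathcal G$ smooth in $s$ and equal to $I$ at $s=0$. Let $\theta^s$ have t.p.m. $g_s^{-1}\Phi_0g_s$, and obtain its $\eta_k$ by adding $\varepsilon w_k(s)$ to the first coordinate of $\eta_{0,k}$. For small $s_0$ and $\varepsilon$ the path lies in $\mathcal N$. With centre $\theta_0$, its coordinates are $g_s$ and $x_s=(0,(\varepsilon M_s,0,\dots,0))$.

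Let $\ell_s(y_1^m)$ be the derivative in $s$ of the log conditional density of $y_m$ given $y_1^{m-1}$, with $\ell_s=0$ for the empty string. With $\tau$ and $\rho$ as in Lemma 15, we claim that
$$|\ell_s(y_1^m)-\ell_s(y_2^m)|\le C\rho^m\varepsilon^2\tau^2 . \tag{14}$$

Suppose first that $|x_s|\le r_0/(2\tau)$, and use the centre $\theta_0$. The difference in (14) is $\varepsilon$ times a directional derivative at $x_s$ of the difference in (15). This derivative vanishes at $x=0$. Cauchy's estimate for second derivatives gives (14).

Otherwise $\varepsilon\tau\ge c$, and we use the centre $\theta^s$. The path then has direction $(0,(\varepsilon g_s^{-1}Bg_s,0,\dots,0))$. Cauchy's estimate gives the bound $C\rho^m\varepsilon\tau$, which implies (14).

Telescoping (14) yields $\mathbb E_{\theta^s}\ell_s(Y_1^t)^2\le C\varepsilon^4$ for all $t$. These variables are the martingale increments of the score, so $I_n(s)\le Cn\varepsilon^4$. Take $\varepsilon=cn^{-1/4}$. The sum $\sum_k\eta_{k,1}$ does not depend on the labelling, and it changes by $\varepsilon s_0$ along the path. This proves (a).

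*Part (b).* Label the states so that each group is an interval. Obtain $\eta_{n,k}$ by adding $k\delta_n$ to the first coordinate of $\eta_{0,k}$. The separation is then $\delta_n$ for large $n$. Take $0\ne X\in\mathfrak g$, and put $g_s=I+sX$ and $\theta^s=(g_s^{-1}\Phi_0g_s,\eta_n)$.

With centre $\theta^s$, the parameter $\theta^{s+u}$ has coordinates $g=g_s^{-1}g_{s+u}$, $A=0$ and $U=O(|u|\delta_n)$. Cauchy's estimate in Lemma 15 and telescoping give $I_n(s)\le Cn\delta_n^2$. So we may take $s_0=c\min\{1,1/(\delta_n\sqrt n)\}$.

By Lemma 10, $|g_{s_0}^{-1}\Phi_0g_{s_0}-\Phi_0|\ge cs_0$. A relabelling that fixes $\Phi_0$ preserves this distance. For any other relabelling the distance is bounded away from zero. □

## 4. Conclusion

For stationary Gaussian HMMs with a known number of states and positive transition probabilities, minimality is necessary and sufficient for locally uniform root-$n$ estimation of the means and covariances. Under this condition the penalized MLE attains that rate, and the cost of coinciding states falls on the t.p.m. At a tie, the zeros of a fitted t.p.m. can be pure sampling effects, however long the record is.

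Three questions remain open here. For non-minimal parameters only a lower bound was proved. True t.p.m.s with zero entries are not covered, although fitted ones are unrestricted. Finally, the limit law was derived for the stationary likelihood. A fixed initial distribution adds a term that varies over the equivalence class, and its effect needs a separate analysis.

## A. Forgetting properties and the quadratic expansion

The enlarged model is not an HMM, so the results of [5] do not apply to it. We use contraction of the filter for complex parameters, a device also used by Han and Marcus [12].

**Lemma 15.** *Let $\Phi_0>0$. There are $r_0,C>0$ and $0<\rho<1$ such that the following holds for all centres near $\theta_0$, all $m\ge1$ and all $y_1^m$. Put $\tau=1+\max_{t\le m}|y_t|^2$. The function*
$$q(x;y_1^m)=\log\frac{\Lambda(x;y_1^m)/\Lambda(x;y_1^{m-1})}{\Lambda(0;y_1^m)/\Lambda(0;y_1^{m-1})}$$
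*is holomorphic on the complex ball $|x|<r_0/\tau$. On this ball $|q|\le1$ and*
$$|q(x;y_1^m)-q(x;y_2^m)|\le C\rho^m . \tag{15}$$
*For the empty string we set $\Lambda=1$ and $q=0$.*

*Proof.* For a real diagonal matrix $M$ and any complex matrix $M'$, the Dyson series gives, in operator norm,
$$|e^{M+M'}-e^M|\le|e^M|\,(e^{|M'|}-1).$$
Let $D_t$ be the matrix $D(y_t)$ of the centre, and let $N_t(x)=\Psi F(y_t,H)$. For small $r_0$ it follows that
$$N_t(0)=\Phi'D_t,\qquad|N_t(x)-N_t(0)|\le Cr_0|D_t| . \tag{16}$$

Let $\epsilon>0$ be a lower bound for the entries of $\Phi'$. Define $\beta_{m-1}=\mathbf 1$ and $\beta_{t-1}=N_t(0)\beta_t$ for $t<m$. The entries of each $\beta_t$ agree up to the factor $1/\epsilon$. Let $B_t$ be the diagonal matrix with diagonal $\beta_t$. By (16),
$$B_{t-1}^{-1}N_t(x)B_t=S_t+E_t,\qquad|E_t|\le Cr_0,$$
where $S_t=B_{t-1}^{-1}N_t(0)B_t$ is stochastic. Every row of $S_t$ dominates $\epsilon$ times the probability vector proportional to $D_t\beta_t$.

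Consider the convex set $\mathcal S$ of complex row vectors with $\nu\mathbf 1=1$ and $|\nu|_1\le2$. On $\mathcal S$, the map $\nu\mapsto\nu S_t$ contracts the $\ell^1$ distance by the factor $1-\epsilon$, and $|\nu S_t|_1\le2-\epsilon$. The map
$$\nu\mapsto\frac{\nu(S_t+E_t)}{1+\nu E_t\mathbf 1}$$
differs from it by $O(r_0)$, together with its derivative. For small $r_0$ it therefore maps $\mathcal S$ into itself and contracts by the factor $\rho=1-\epsilon/2$.

For $j\in\{1,2\}$ with $j\le m$, start from $\pi(\Psi)B_{j-1}$, normalized to have sum one. This vector is within $Cr_0$ of its value at $x=0$, so it lies in $\mathcal S$. Apply the maps for $t=j,\dots,m-1$, and call the result $\nu^{(j)}(x)$. It is holomorphic in $x$, and
$$|\nu^{(j)}(x)-\nu^{(j)}(0)|_1\le Cr_0,\qquad|\nu^{(1)}(x)-\nu^{(2)}(x)|_1\le C\rho^m .$$
Finally,
$$\Lambda(x;y_j^m)/\Lambda(x;y_j^{m-1})=\nu^{(j)}(x)N_m(x)\mathbf 1 .$$
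At $x=0$ this is at least $\epsilon|D_m|$, and it varies by at most $Cr_0|D_m|$ on the ball. For small $r_0$, taking the principal logarithm gives all the claims. □

*Proof of Proposition 14.* We have $\lambda_n(x)=\sum_{t\le n}q(x;Y_1^t)$. By Cauchy's estimate, the derivatives of order $j$ at $0$ of the difference in (15) are bounded by $C\rho^m\tau^j$. Also $\tau^j$ has $L^4$ norm $O(m)$, uniformly over the centres. For $j=1,2$, the variables $\nabla^jq(0;Y_1^t)$ are therefore bounded in $L^4$, and
$$\sup_{n}\sup_{t\ge m}\big\|\nabla^jq(0;Y_1^t)-\nabla^jq(0;Y_{t-m+1}^t)\big\|_{L^4}\longrightarrow0\qquad(m\to\infty). \tag{17}$$

We have $\int F\,dy=I$, $\Psi\mathbf 1=\mathbf 1$ and $\pi(\Psi)\Psi=\pi(\Psi)$. So integrating $\Lambda(x;y_1^t)$ over its first or last observation gives $\Lambda$ of the remaining string. Differentiating the identity for the last observation shows that both $\nabla q$ and $\nabla^2q+\nabla q\nabla q^{\mathsf T}$, evaluated at $(0;Y_1^t)$, have conditional mean zero given $Y_1^{t-1}$.

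Let $J_m(\theta')$ be the covariance matrix of $\nabla q(0;Y_1^m)$ when $\theta'$ is both the centre and the true parameter. It is continuous in $\theta'$ by dominated convergence. By the bounds above, it converges uniformly in $\theta'$ as $m\to\infty$. Hence $J=\lim_mJ_m(\theta_0)$ exists.

The hidden chains satisfy a common Doeblin condition. So, for fixed $m$, the time averages of $\nabla^2q$ and $\nabla q\nabla q^{\mathsf T}$ over windows of length $m$ have variance $O(1/n)$. With (17), this gives
$$\frac1n\sum_{t\le n}\nabla q\nabla q^{\mathsf T}(0;Y_1^t)\xrightarrow{P}J,\qquad\frac1n\nabla^2\lambda_n(0)\xrightarrow{P}-J .$$
The increments have bounded fourth moments. The martingale central limit theorem [11, Section 3.2] therefore gives $n^{-1/2}\nabla\lambda_n(0)\xrightarrow{d}N(0,J)$. For a single martingale with a constant limiting variance this convergence is mixing, that is, it holds conditionally on every event of positive probability.

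If $\max_{t\le n}|Y_t|\le\log n$, Lemma 15 shows that $|\lambda_n|\le n$ on a complex ball of radius $c/\log^2n$. On the ball of half that radius its third derivatives are $O(n\log^6n)$. Since $n^{-1/4}\log^6n\to0$, the uniform convergence of the Hessian follows.

It remains to show that $J$ is positive definite. We reduce this to finite strings, as Douc [7] does for ordinary HMMs. Take $\theta_0$ as the centre and the true parameter, and suppose that $x^{\mathsf T}Jx=0$. Let $\dot\lambda(Y_1^n)$ be the score in the direction $x$. Then $\mathbb E\dot\lambda(Y_1^n)^2=o(n)$.

Fix $l$. By the marginalization identities above,
$$\mathbb E\big[\dot\lambda(Y_1^n)\,\dot\lambda(Y_{t+1}^{t+l})\big]=\mathbb E\dot\lambda(Y_1^l)^2,\qquad0\le t\le n-l .$$
The average over $t$ of the centred variables $\dot\lambda(Y_{t+1}^{t+l})$ has variance $O(1/n)$. Averaging the identity and applying the Cauchy–Schwarz inequality gives $\mathbb E\dot\lambda(Y_1^l)^2=o(1)$ as $n\to\infty$. So the score vanishes for every $l$, and Lemma 12 gives $x=0$. □

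## B. An exponential inequality without mixing

We use the notation $\psi_j$, $\bar\psi_j$ and $N$ from the proof of Lemma 13.

**Lemma 16.** *Let $\vartheta$ be a $K$-state HMM with arbitrary initial distribution, t.p.m. $\Phi$ and state-dependent densities. Let $\hat\nu$ be the empirical distribution of the hidden states $X_1,\dots,X_N$. For $n\ge n_0(K)$, with $\mathbb P_\vartheta$-probability at least $1-e^{-n^{1/4}}$,*
$$|\hat\nu\Phi-\hat\nu|\le n^{-1/3},\qquad\max_{j\le\log n}|\bar\psi_j-\mathbb E_{\hat\nu,\vartheta}\psi_j|\le n^{-1/3}.$$

*Proof.* Let $\mathcal F_t=\sigma(X_1^t,Y_1^{t-1})$ and $l=l_j$. The variable
$$\psi_j(Y_t^{t+l-1})-\mathbb E_\vartheta\big[\psi_j(Y_t^{t+l-1})\mid X_t\big]$$
is bounded by $2$, is $\mathcal F_{t+l}$-measurable, and has conditional mean zero given $\mathcal F_t$. Its average over $t\le N$ is $\bar\psi_j-\mathbb E_{\hat\nu,\vartheta}\psi_j$.

Split the sum into residue classes modulo $l$ and apply the Azuma–Hoeffding inequality to each. The absolute value of the average exceeds $n^{-1/3}$ with probability at most $2l\exp(-cn^{1/3}/l)$.

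Up to an error of $1/N$, each coordinate of $\hat\nu\Phi-\hat\nu$ is the average of the bounded martingale differences $\Phi_{X_t,k}-\mathbf 1_{\{X_{t+1}=k\}}$, and the same inequality applies. Since $l_j\le j\le\log n$, a union bound completes the proof. □
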